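\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\begin{document}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\p{\partial}
\def\loc{{\rm loc}}
\def\bbK{\mathbb{K}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\fA{\mathscr{A}}
\def\bd{{\bm d}}
\def\be{{\bm e}}
\def\bff{{\bm f}}
\def\bn{{\bm n}}
\def\bp{{\bm p}}
\def\bq{{\bm q}}
\def\bu{{\bm u}}
\def\bv{{\bm v}}
\def\by{{\bm y}}
\def\bz{{\bm z}}
\def\bF{{\bm F}}
\def\bG{{\bm G}}
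\def\bH{{\bm H}}
\def\bJ{{\bm J}}
\def\bK{{\bm K}}
\def\bN{{\bm N}}
\def\bU{{\bm U}}
\def\bV{{\bm V}}
\def\bW{{\bm W}}
\def\bX{{\bm X}}
\def\bY{{\bm Y}}
\def\bmu{{\bm \mu}}
\def\bxi{{\bm \xi}}
\def\bzeta{{\bm \zeta}}
\def\bPhi{{\bm \Phi}}
\def\bPsi{{\bm \Psi}}
\title[Pointwise Curl Constraints and the Stokes Obstacle Problem]
{A Three Dimensional Optimal Control Problem with Pointwise Curl Constraints
and the Obstacle Problem for the Stokes System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
 We study a three dimensional distributed optimal control problem with
 pointwise constraints on the curl of the state.  The curl of the optimal state
 solves an obstacle problem for the vector Laplacian on divergence free fields,
 that is, for the Stokes system.  The constraint sets are $W^{2,\infty}$
 translates and dilates of a bounded convex set or a convex cone, and they
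 contain a fixed ball about the origin.  In every dimension $d\geq2$ we prove
 interior $H^2$ regularity for the obstacle problem when the force is in $L_2$,
 and local boundedness of the pressure when it is in $L_s$ with $s>d$.
 For $d=3$, $s>3$ and constraint sets with $C^2$ boundary, we prove interior
 $C^{1,\alpha}$ regularity for some $\alpha>0$, which leads to the H\"older
 continuity of the optimal control.  For a bound on the speed and the no-slip
 condition in a smooth three dimensional domain, the results hold up to the
 boundary and extend to the stationary Navier-Stokes system.  An example shows
 that $\alpha$ cannot exceed $1/2$ and that the pressure can be discontinuous.
\end{abstract}
\maketitle
%
\section{Introduction}\label{sec:Introduction}
 Let $\O\subset\R^3$ be a bounded convex domain with outward unit normal $\bn$,
 let
\begin{equation*}
  \bY=\{\by\in H(\Curl;\O):\,\Div\by=0\;\text{in}\;\O\;\text{and}\;
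  \bn\times\by=0\;\text{on}\;\p\O\},
\end{equation*}
 and, for given $\by_d\in[L_2(\O)]^3$ and $\beta>0$, let
\begin{equation}\label{eq:JDef}
  J(\by,\bu)=\frac12\big(\|\by-\by_d\|_{L_2(\O)}^2
  +\beta\|\bu\|_{L_2(\O)}^2\big).
\end{equation}
\par
 We are concerned with the problem
\begin{equation}\label{eq:OCP}
  \text{find}\quad(\bar\by,\bar\bu)=\argmin_{(\by,\bu)\in\bbK}J(\by,\bu),
\end{equation}
 where $\bbK$ consists of the pairs in $\bY\times[L_2(\O)]^3$ that satisfy
\begin{alignat}{3}
  \Curl\Curl\by&=\bu+\bff&\qquad&\text{in the sense of distributions},
  \label{eq:PDEConstraint}\\
  \Curl\by(x)&\in\cC(x)=\bPsi(x)+\psi(x)Z&\qquad&\text{for a.e. $x\in\O$}.
  \label{eq:CurlConstraint}
\end{alignat}
 Here $\bff\in[H^1(\O)]^3$, and our standing assumptions on the constraint are
\begin{align}
 &\text{$Z$ is closed and convex, and is either bounded or a cone with
 vertex $0$},\label{eq:ZAssumption}\\
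 &\text{$\bPsi$ and $\psi$ are of class $W^{2,\infty}(\O)$},
 \label{eq:DataRegularity}\\
 &\text{there is a $\delta>0$ such that $\psi(x)\geq\delta$ and
 $B_\delta(0)\subset\cC(x)$ for all $x\in\O$}.\label{eq:Slater}
\end{align}
 The main examples are the bound $|\Curl\by|\leq\psi$ and the componentwise
 bound $\Curl\by\leq\bPsi$, with $\psi$ and the components of $\bPsi$ positive
 on $\bar\O$.  In magnetostatics $\by$ is a vector potential, $\bu$ is a current
 density, and \eqref{eq:CurlConstraint} restricts the magnetic field.
\begin{remark}\label{rem:Literature}\rm
 Control problems with pointwise constraints on the gradient of a scalar state
 were studied in \cite{CF:1993,DGH:2009,OW:2011}.  In one dimension, Brenner,
 Sung and Wollner \cite{BSW:2021,BSW:2020} proved that the optimal state belongs
 to $H^3$ by showing that its derivative solves a scalar obstacle problem.  They
 observed that in higher dimensions this reduction leads to an obstacle problem
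 for the vector Laplacian under a differential constraint, and they left its
 regularity open.  In the plane a rotation by $90$ degrees turns curl free
 fields into divergence free fields.  The planar problem therefore has two
 analogs in space, one for gradients and one for curls.  This paper treats the
 second.
\end{remark}
\par\medskip
 Eliminating the control, we obtain the fourth order problem
\begin{equation}\label{eq:ROCP}
  \text{find}\quad\bar\by=\argmin_{\by\in K}\frac12\big(\|\by-\by_d\|_{L_2(\O)}^2
  +\beta\|\Curl\Curl\by-\bff\|_{L_2(\O)}^2\big),
\end{equation}
 where $K$ is the set of all $\by\in\bY$ with $\Curl\Curl\by\in[L_2(\O)]^3$ that
 satisfy \eqref{eq:CurlConstraint}.  Since $0\in K$, there is exactly one
 minimizer, and it is determined by
\begin{equation}\label{eq:VI}
  \beta\int_\O(\Curl\Curl\bar\by-\bff)\cdot\Curl\Curl(\by-\bar\by)\,dx
  +\int_\O(\bar\by-\by_d)\cdot(\by-\bar\by)\,dx\geq0\qquad\forall\,\by\in K.
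\end{equation}
 As we will see, $\bp=\Curl\bar\by$ solves the Stokes obstacle problem
\begin{equation}\label{eq:Formal}
  -\Delta\bp+\nabla P+\bmu=\bF,\qquad\Div\bp=0,\qquad\bp(x)\in\cC(x),
\end{equation}
 where the multiplier $\bmu$ is an outward normal to $\cC(x)$ at $\bp(x)$.
\begin{remark}\label{rem:Stokes}\rm
 Viscous flows with a pointwise bound on the velocity have been studied as
 variational inequalities, with an emphasis on existence and uniqueness
 (cf. \cite{Prouse:1979,GKN:2017}).  Regularity results are available for
 obstacle problems for diagonal systems \cite{HW:1979}, for the biharmonic
 obstacle problem \cite{Frehse:1971,Frehse:1973}, and for the Lam\'e system with
 a constraint on the boundary \cite{Schumann:1989,Andersson:2016}.  They do not
 cover \eqref{eq:Formal}, where both $\nabla P$ and $\bmu$ can be singular
 measures.  When one component of $\bp$ is constrained in the whole space,
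 $\bmu$ is an equilibrium measure for an anisotropic Coulomb kernel.  Such
 measures were computed for quadratic confinement in
 \cite{MRS:2019,CMMRSV:2021}.
\end{remark}
\par
 Our purpose is to establish a regularity theory for \eqref{eq:Formal} under
 \eqref{eq:ZAssumption}--\eqref{eq:Slater} and homogeneous boundary conditions.
 In every dimension $d\geq2$ we show that $\bp\in H^2_\loc$ if
 $\bF\in L_{2,\loc}$, and that $P\in L_{\infty,\loc}$ and
 $\nabla\bp\in BMO_\loc$ if $\bF\in L_{s,\loc}$ with $s>d$.  The main result is
 that
\begin{equation*}
  \bp\in C^{1,\alpha}_\loc\ \text{for some $\alpha>0$}\qquad
  \text{if $d=3$, $s>3$ and $\p Z$ is of class $C^2$}.
\end{equation*}
 For componentwise constraints the same conclusion holds near every point where
 at most one constraint is active.  To our knowledge, neither the boundedness of
 the pressure nor the continuity of $\nabla\bp$ was known in three dimensions.
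\par
 Section~\ref{sec:CurlVI} contains the reduction to \eqref{eq:Formal} and the
 results that are valid in all dimensions.  They rest on the observation that the
 pressure satisfies De Giorgi's level set inequality, even though it can jump.
 The $C^{1,\alpha}$ regularity is proved in Section~\ref{sec:Holder}.  In
 Section~\ref{sec:NoSlip} it is extended to the boundary, and to the stationary
 Navier-Stokes system, for the constraint $|\bp|\leq\psi$ with the no-slip
 condition.  Section~\ref{sec:Example} gives an example that limits the possible
 improvements, and Section~\ref{sec:Conclusions} lists what remains open.
%
\section{A Variational Inequality for $\Curl\bar\by$}\label{sec:CurlVI}
 Let $\bV_T=\{\bq\in[H^1(\O)]^3:\,\bn\cdot\bq=0\;\text{on}\;\p\O\}$ and
\begin{equation}\label{eq:bDef}
  b(\bq,\bv)=\int_\O\big[\Div\bq\,\Div\bv+\Curl\bq\cdot\Curl\bv\big]dx.
\end{equation}
 We use three facts about convex domains from
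 \cite[Sections~2 and 3]{ABDG:1998}.
\begin{itemize}
\item The curl maps $\bY$ isomorphically onto the divergence free fields in
 $[L_2(\O)]^3$ with vanishing normal trace.
\item Such a field belongs to $\bV_T$ if its curl is square integrable, and
 $b(\cdot,\cdot)$ is coercive on $\bV_T$.
\item Every divergence free field in $[L_2(\O)]^3$ is the curl of a field in
 $[H^1(\O)]^3$.
\end{itemize}
\par
 Let $\Pi$ be the $L_2$ projection onto the divergence free fields and choose
 $\bPhi\in[H^1(\O)]^3$ with $\beta\Curl\bPhi=\Pi\by_d-\bar\by$.  After an
 integration by parts, \eqref{eq:VI} states that $\bp=\Curl\bar\by$ belongs to
\begin{equation}\label{eq:bKDef}
  \bK=\{\bq\in\bV:\,\Div\bq=0\;\text{and}\;\bq(x)\in\cC(x)\;
  \text{a.e. in $\O$}\}
\end{equation}
 and satisfies
\begin{equation}\label{eq:StokesVI}
  b(\bp,\bq-\bp)\geq\ell(\bq-\bp)\qquad\forall\,\bq\in\bK,
\end{equation}
 where
\begin{equation}\label{eq:ControlData}
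  \bV=\bV_T\qquad\text{and}\qquad
  \ell(\bq)=\int_\O\big[\bPhi\cdot\bq+\bff\cdot\Curl\bq\big]dx.
\end{equation}
\subsection{A Stokes Obstacle Problem}\label{subsec:Stokes}
 We will study \eqref{eq:bKDef}--\eqref{eq:StokesVI} in a more general setting.
 Let $\O$ be a bounded Lipschitz domain in $\R^d$, $d\geq2$, and read
 $\Curl\bq$ in \eqref{eq:bDef} as $(\p_iq_j-\p_jq_i)_{i<j}$.  Let $\bV$ be a
 closed subspace of $[H^1(\O)]^d$ on which $b(\cdot,\cdot)$ is coercive, with
\begin{equation*}
  [H^1_0(\O)]^d\subset\bV\subset\{\bq\in[H^1(\O)]^d:\,\bn\cdot\bq=0\;
  \text{on}\;\p\O\}.
\end{equation*}
 We keep \eqref{eq:ZAssumption}--\eqref{eq:Slater}, and we take $\ell\in\bV'$
 such that
\begin{equation}\label{eq:FDef}
  \ell(\bv)=\int_\O\bF\cdot\bv\,dx\qquad\forall\,\bv\in[C_c^\infty(\O)]^d,
  \qquad\text{where}\quad\bF\in[L_{2,\loc}(\O)]^d.
\end{equation}
 For \eqref{eq:ControlData} we have $\bF=\bPhi+\Curl\bff$.  Note that
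 $b(\bq,\bv)=\int_\O\nabla\bq:\nabla\bv\,dx$ if $\bv$ has compact support.
\par
 We approximate the unique solution $\bp$ by keeping the pointwise constraint and
 penalizing the divergence.  Let $\tilde\bK$ be defined as in \eqref{eq:bKDef}
 without the condition $\Div\bq=0$.  For $\kappa\geq1$, let
 $\bp_\kappa\in\tilde\bK$ be the solution of
\begin{equation}\label{eq:LameVI}
  b(\bp_\kappa,\bq-\bp_\kappa)
  +\kappa\int_\O\Div\bp_\kappa\,\Div(\bq-\bp_\kappa)\,dx
  \geq\ell(\bq-\bp_\kappa)\qquad\forall\,\bq\in\tilde\bK.
\end{equation}
 The letter $C$ will stand for positive constants that do not depend on $\kappa$.
 In interior estimates they may depend on the compact subset of $\O$ under
 consideration.
\par
 The choice $\bq=0$ gives
 $\|\bp_\kappa\|_{H^1(\O)}^2+\kappa\|\Div\bp_\kappa\|_{L_2(\O)}^2\leq C$.  Every
 weak limit point of $\bp_\kappa$ lies in $\bK$ and minimizes
 $\frac12b(\bq,\bq)-\ell(\bq)$ there, since $\bK\subset\tilde\bK$.  Hence
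 $\bp_\kappa$ converges weakly to $\bp$ in $\bV$ as $\kappa\to\infty$.  We set
\begin{equation}\label{eq:Notation}
  P_\kappa=-\kappa\Div\bp_\kappa,\qquad
  \bmu_\kappa=\Delta\bp_\kappa-\nabla P_\kappa+\bF,\qquad
  \bz_\kappa=\frac{\bp_\kappa-\bPsi}{\psi},\qquad\bz=\frac{\bp-\bPsi}{\psi}.
\end{equation}
 The advantage of this approximation is that $\bmu_\kappa$ is a function, so that
 its properties can be used pointwise.
\begin{lemma}\label{lem:Lame}
 We have $\bp_\kappa\in[H^2_\loc(\O)]^d$ and
\begin{alignat}{3}
  \bmu_\kappa\cdot(\bzeta-\bz_\kappa)&\leq0
  &\qquad&\text{a.e. in $\O$, for all $\bzeta\in Z$},\label{eq:Normal}\\
  \bmu_\kappa\cdot\Delta\bp_\kappa&\leq C|\bmu_\kappa|&\qquad&\text{a.e. in $\O$},
  \label{eq:Sign}\\
  \|\bmu_\kappa\|_{L_1(\O)}+\|P_\kappa\|_{L_{1+1/d}(\O)}&\leq C.\label{eq:L1}
\end{alignat}
 Moreover there is a field $\bxi_\kappa\in[H^1(\O)]^d$ such that
\begin{equation}\label{eq:xi}
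  |\bxi_\kappa|\leq C,\qquad|\bmu_\kappa|\leq\bxi_\kappa\cdot\bmu_\kappa
  \qquad\text{and}\qquad P_\kappa\Div\bxi_\kappa\leq0\qquad\text{a.e. in $\O$}.
\end{equation}
\end{lemma}
\begin{proof}
 Let $\eta\in C_c^\infty(\O)$ with $0\leq\eta\leq1$.  For small $h$ the field
\begin{equation*}
 \bq=\bp_\kappa+\tfrac12\psi\eta^2\big[\bz_\kappa(\cdot+h\be_i)-2\bz_\kappa
 +\bz_\kappa(\cdot-h\be_i)\big]
\end{equation*}
 belongs to $\tilde\bK$ because $Z$ is convex.  When \eqref{eq:LameVI} is written
 in terms of $\bz_\kappa$ and a compactly supported variation $\psi\bv$, its
 principal part is
 $\int_\O\psi^2[\nabla\bz_\kappa:\nabla\bv+\kappa\Div\bz_\kappa\Div\bv]dx$.  By
 \eqref{eq:DataRegularity} and \eqref{eq:FDef}, the remaining terms pair $\bv$
 with a field in $L_{2,\loc}$.  The usual difference quotient argument
 (cf. \cite{Frehse:1971}) then gives $\bz_\kappa\in H^2_\loc$, with a bound that
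 may depend on $\kappa$.  In particular $P_\kappa\in H^1_\loc$ and
 $\bmu_\kappa\in L_{2,\loc}$.
\par
 Taking $\bq=\bp_\kappa+\eta\psi(\bzeta-\bz_\kappa)$, with $\bzeta$ in a
 countable dense subset of $Z$, we obtain \eqref{eq:Normal}.  Thus
 $\bmu_\kappa(x)\cdot[\bz_\kappa(x\pm h\be_i)-\bz_\kappa(x)]\leq0$ for a.e. $x$.
 The first and second difference quotients of $\bz_\kappa$ converge in
 $L_{2,\loc}$, so that
\begin{equation*}
  \bmu_\kappa\cdot\p_i\bz_\kappa=0\qquad\text{and}\qquad
  \bmu_\kappa\cdot\p_i^2\bz_\kappa\leq0\qquad\text{a.e. in $\O$}.
\end{equation*}
 Consequently $\bmu_\kappa\cdot\Delta\bp_\kappa\leq\bmu_\kappa\cdot\Delta\bPsi
 +(\Delta\psi)\bmu_\kappa\cdot\bz_\kappa$.  If $Z$ is bounded, so is
 $\bz_\kappa$.  If $Z$ is a cone, then $\bmu_\kappa\cdot\bz_\kappa=0$ by
 \eqref{eq:Normal}.  In both cases \eqref{eq:Sign} follows.
\par
 From \eqref{eq:Slater} and \eqref{eq:Normal} we have
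 $\delta|\bmu_\kappa|\leq\bmu_\kappa\cdot\bp_\kappa$.  The choice
 $\bq=\eta\bp_\kappa$ in \eqref{eq:LameVI} yields
 $\int_\O\eta\,\bmu_\kappa\cdot\bp_\kappa\,dx\leq\ell(\bp_\kappa)\leq C$, which
 bounds $\|\bmu_\kappa\|_{L_1(\O)}$.  Therefore
\begin{equation*}
  \int_\O P_\kappa\Div\bv\,dx=b(\bp_\kappa,\bv)-\ell(\bv)
  +\int_\O\bmu_\kappa\cdot\bv\,dx\leq C\|\bv\|_{W^{1,d+1}(\O)}
  \qquad\forall\,\bv\in[W^{1,d+1}_0(\O)]^d.
\end{equation*}
 The divergence maps $[W^{1,d+1}_0(\O)]^d$ onto the functions in $L_{d+1}(\O)$
 with zero mean (Bogovski\u\i's theorem, \cite[Section~III.3]{Galdi:2011}).
 Since $P_\kappa$ has zero mean, \eqref{eq:L1} follows.
\par
 If $Z$ is bounded, \eqref{eq:xi} holds for $\bxi_\kappa=\bp_\kappa/\delta$.  If
 $Z$ is a cone, it contains a ball $B_1(\bzeta_0)$ by \eqref{eq:Slater}, and we
 can take $\bxi_\kappa=-\bzeta_0$.
\end{proof}
\subsection{Estimates for the Pressure}\label{subsec:Pressure}
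 Let
\begin{equation*}
  E=\big(|\Delta\bp_\kappa|^2+\kappa^{-1}|\nabla P_\kappa|^2\big)^{\frac12}
  \qquad\text{and}\qquad G=1+|\bF|.
\end{equation*}
 The quantity $E$ does not control $\nabla P_\kappa$ uniformly in $\kappa$.  The
 missing part is supplied by \eqref{eq:Notation} and \eqref{eq:xi}, which give
\begin{equation}\label{eq:Flux}
  \max\big(|\bmu_\kappa|,|\nabla P_\kappa|\big)
  \leq C(E+G)-\bxi_\kappa\cdot\nabla P_\kappa .
\end{equation}
\begin{lemma}\label{lem:DeGiorgi}
 Let $k\geq0$, $v=(\pm P_\kappa-k)^+$ with either sign,
 $0\leq\eta\in C_c^\infty(\O)$ and $S=\{\eta v>0\}$.  Then we have
\begin{align}
  \|\eta v\|_{L_2(\O)}&\leq C|S|^{\frac1d}\big(\|v\nabla\eta\|_{L_2(\O)}
  +\|\eta G\|_{L_2(S)}\big),\label{eq:DeGiorgi}\\
  \|\eta E\|_{L_2(\O)}&\leq C\big(\|P_\kappa\nabla\eta\|_{L_2(\O)}
  +\|\eta G\|_{L_2(\O)}\big),\label{eq:Caccioppoli}
\end{align}
 where $C$ is also independent of $k$ and $\eta$.
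\end{lemma}
\begin{proof}
 The field
 $\bJ=\Delta\bp_\kappa-\nabla\Div\bp_\kappa
 =\Delta\bp_\kappa+\kappa^{-1}\nabla P_\kappa$ is divergence free and
 $|\bJ|\leq2E$.  We multiply
 $\Delta\bp_\kappa=\nabla P_\kappa+\bmu_\kappa-\bF$ by $\Delta\bp_\kappa$ and use
 \eqref{eq:Sign} to find
\begin{equation*}
  E^2\leq2\bJ\cdot\nabla P_\kappa+C_1|\bmu_\kappa|+|\bF|^2 .
\end{equation*}
 In view of \eqref{eq:Flux} and Young's inequality, it follows that
\begin{equation}\label{eq:Pointwise}
  E^2\leq\bH\cdot\nabla P_\kappa+CG^2,\qquad\text{where}\quad
  \bH=4\bJ-2C_1\bxi_\kappa .
\end{equation}
 Here $|\bH|\leq C(E+1)$ and $P_\kappa\Div\bH\geq0$.  On $S$ we have
 $\pm P_\kappa>0$ and $\nabla P_\kappa=\pm\nabla v$.  Hence
\begin{equation*}
  \int_S\eta^2\bH\cdot\nabla P_\kappa\,dx
  =\mp\int_\O v\big[\bH\cdot\nabla(\eta^2)+\eta^2\Div\bH\big]dx
  \leq C\int_Sv|\nabla\eta|\,\eta(E+1)\,dx,
\end{equation*}
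 and \eqref{eq:Pointwise} implies
\begin{equation}\label{eq:LevelEnergy}
  \|\eta E\|_{L_2(S)}\leq C\big(\|v\nabla\eta\|_{L_2(\O)}
  +\|\eta G\|_{L_2(S)}\big).
\end{equation}
 By \eqref{eq:Pointwise} we also have $E\leq CG$ a.e. on $\{P_\kappa=0\}$.  Thus
 \eqref{eq:Caccioppoli} follows from \eqref{eq:LevelEnergy} with $k=0$ and both
 signs.
\par
 Next we multiply \eqref{eq:Flux} by $\eta^2v$.  Since
 $\pm\Div\bxi_\kappa\leq0$ on $S$, an integration by parts (performed with
 $\min(v,M)$ in place of $v$, before letting $M\to\infty$) shows that
\begin{equation*}
  -\int_\O\eta^2v\,\bxi_\kappa\cdot\nabla P_\kappa\,dx
  =\mp\frac12\int_\O\eta^2\bxi_\kappa\cdot\nabla(v^2)\,dx
  \leq C\int_\O\eta|\nabla\eta|v^2dx .
\end{equation*}
 Together with \eqref{eq:LevelEnergy}, this gives
\begin{equation*}
  \|\nabla(\eta^2v^2)\|_{L_1(\O)}\leq C\|\eta v\|_{L_2(\O)}
  \big(\|v\nabla\eta\|_{L_2(\O)}+\|\eta G\|_{L_2(S)}\big).
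\end{equation*}
 On the other hand, H\"older's inequality and the Sobolev inequality in $W^{1,1}$
 yield
\begin{equation*}
  \|\eta v\|_{L_2(\O)}^2\leq|S|^{\frac1d}\|\eta^2v^2\|_{L_{d/(d-1)}(\O)}
  \leq C|S|^{\frac1d}\|\nabla(\eta^2v^2)\|_{L_1(\O)},
\end{equation*}
 and \eqref{eq:DeGiorgi} is proved.
\end{proof}
\begin{lemma}\label{lem:Uniform}
 The family $(\bp_\kappa,P_\kappa)$ is bounded in $H^2_\loc\times L_{2,\loc}$.
 If $\bF\in L_{s,\loc}$ with $d<s<\infty$, then
\begin{equation}\label{eq:Uniform}
  \|P_\kappa\|_{L_\infty(B_r)}\leq C,\qquad
  \int_{B_r}|D^2\bp_\kappa|^2dx\leq Cr^{d-2},\qquad
  \int_{B_r}|\bmu_\kappa|\,dx\leq Cr^{d-1}
\end{equation}
 for all balls $B_r$ in a given compact subset of $\O$.
\end{lemma}
\begin{proof}
 Consider concentric balls with $\bar B_{2R}\subset\O$, and let
 $N(r)=\|(\pm P_\kappa)^+\|_{L_2(B_r)}$.  For $R\leq r<\rho\leq2R$ we apply
 \eqref{eq:DeGiorgi} with a cutoff function between $B_r$ and $B_\rho$ and with
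 $k=C_2(\rho-r)^{-d}$.  By \eqref{eq:L1} we have $|S|\leq C/k$.  If $C_2$ is
 large, we obtain $\|v\|_{L_2(B_r)}\leq\frac12\|v\|_{L_2(B_\rho)}+C$ and hence
\begin{equation*}
  N(r)\leq\tfrac12N(\rho)+C(\rho-r)^{-d}.
\end{equation*}
 Since $N(2R)$ is finite, iteration gives $N(R)\leq C$
 (cf. \cite[Chapter~V, Lemma~3.1]{Giaquinta:1983}).  The bound in $H^2_\loc$ now
 follows from \eqref{eq:Caccioppoli} and interior regularity for the Laplacian.
\par
 Suppose $\bF\in L_{s,\loc}$.  We use De Giorgi's iteration.  For $M\geq1$ put
\begin{equation*}
 k_j=(1-2^{-j})M,\qquad r_j=(1+2^{-j})R,\qquad
 Y_j=M^{-1}\|(\pm P_\kappa-k_j)^+\|_{L_2(B_{r_j})}.
\end{equation*}
 The measure of $\{\pm P_\kappa>k_{j+1}\}\cap B_{r_j}$ is at most $4^{j+1}Y_j^2$.
 If $Y_0\leq1$, then \eqref{eq:DeGiorgi} and H\"older's inequality imply
\begin{equation*}
  Y_{j+1}\leq C4^jY_j^{1+\frac2d-\frac2s}.
\end{equation*}
 The exponent exceeds $1$ and $Y_0\leq C/M$.  Therefore $Y_j\to0$ for some $M$
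 independent of $\kappa$, which is the first estimate in \eqref{eq:Uniform}.
\par
 From \eqref{eq:Caccioppoli} we then have $\int_{B_r}E^2dx\leq Cr^{d-2}$.
 Comparison with harmonic functions gives
\begin{equation*}
  \int_{B_r}|D^2\bp_\kappa|^2dx\leq C(r/\rho)^d\int_{B_\rho}|D^2\bp_\kappa|^2dx
  +C\rho^{d-2}\qquad\text{for $r\leq\rho$},
\end{equation*}
 and the second estimate follows by Campanato's iteration
 \cite[Chapter~III, Lemma~2.1]{Giaquinta:1983}.  For the third, we multiply
 \eqref{eq:Flux} by a cutoff function $\eta$ between $B_r$ and $B_{2r}$ and note
 that, by \eqref{eq:xi},
\begin{equation*}
 -\int_\O\eta\,\bxi_\kappa\cdot\nabla P_\kappa\,dx
 \leq\int_\O P_\kappa\,\bxi_\kappa\cdot\nabla\eta\,dx\leq Cr^{d-1}.\qedhere
\end{equation*}
\end{proof}
\subsection{The Karush-Kuhn-Tucker Conditions}\label{subsec:KKT}
 We can now let $\kappa\to\infty$.
\begin{theorem}\label{thm:KKT}
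 In the setting of Section~\ref{subsec:Stokes}, the solution $\bp$ of
 \eqref{eq:StokesVI} belongs to $[H^2_\loc(\O)]^d$.  There exist
 $P\in L_{2,\loc}(\O)\cap BV_\loc(\O)$ and a finite vector measure $\bmu$ on $\O$
 such that
\begin{equation}\label{eq:KKT1}
  -\Delta\bp+\nabla P+\bmu=\bF\qquad\text{in $\O$}.
\end{equation}
 If $\bF\in L_{s,\loc}$ with $d<s<\infty$, then $P\in L_{\infty,\loc}(\O)$,
 $\nabla\bp\in BMO_\loc$, $\bp$ is locally H\"older continuous with every
 exponent less than $1$, and
\begin{gather}
  \text{$(\bzeta-\bz)\cdot\bmu$ is a nonpositive measure for every
  $\bzeta\in Z$},\label{eq:KKT2}\\
  \int_{B_r}|D^2\bp|^2dx\leq Cr^{d-2}\qquad\text{and}\qquad
  |\bmu|(B_r)\leq Cr^{d-1}\label{eq:KKT3}
\end{gather}
 for all balls $B_r$ in a given compact subset of $\O$.
\end{theorem}
\begin{proof}
 By \eqref{eq:L1} and Lemma~\ref{lem:Uniform}, there is a sequence
 $\kappa\to\infty$ along which $\bp_\kappa\to\bp$ weakly in $H^2_\loc$,
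 $P_\kappa\to P$ weakly in $L_{2,\loc}$, and $\bmu_\kappa\to\bmu$ weakly as
 measures.  This gives \eqref{eq:KKT1}, and hence $P\in BV_\loc(\O)$.
\par
 If $s>d$, the estimates \eqref{eq:Uniform} pass to the limit.  By the Poincar\'e
 and John-Nirenberg inequalities they also bound $\nabla\bp_\kappa$ in $BMO_\loc$
 and in $L_{t,\loc}$ for every $t<\infty$.  Thus $\bp_\kappa$ is bounded in
 $C^{0,\theta}_\loc$ for every $\theta<1$, $\bz_\kappa\to\bz$ locally uniformly,
 and \eqref{eq:KKT2} follows from \eqref{eq:Normal}.
\end{proof}
\par
 When $s>d$, \eqref{eq:KKT2} shows that $\bmu$ is supported on the active set
\begin{equation*}
  \fA=\{x\in\O:\,\bz(x)\in\p Z\}.
\end{equation*}
\begin{remark}\label{rem:Plane}\rm
 Let $\O$ be a convex planar domain.  After a rotation, the variational
 inequality for $\nabla\bar y$ in \cite[Section~5]{BSW:2020} has the form
 \eqref{eq:StokesVI}.  Theorem~\ref{thm:KKT} therefore applies to it when the
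 obstacle belongs to $W^{2,\infty}$ and has positive components on $\bar\O$.
\end{remark}
%
\section{H\"older Continuity of the Gradient}\label{sec:Holder}
 In this section $d=3$ and $\bF\in L_{s,\loc}$ with $3<s<\infty$.  Let $\O_0$ be
 the set of points $x\in\O$ such that either $\bz(x)$ is interior to $Z$, or
 $\p Z$ is of class $C^2$ near $\bz(x)$.  This set is open.  It equals $\O$ if
 $Z$ is a ball or a half-space.  For the constraint $\bp\leq\bPsi$, it consists
 of the points where at most one of the three inequalities is an equality.
\begin{theorem}\label{thm:Holder}
 Let $d=3$ and $\bF\in[L_{s,\loc}(\O)]^3$, $3<s<\infty$, in the setting of
 Section~\ref{subsec:Stokes}.  There is an $\alpha\in(0,1-3/s)$, depending only
 on $s$, such that $\bp\in[C^{1,\alpha}_\loc(\O_0)]^3$.
\end{theorem}
 We will first show that the distance from $\bp(x)$ to $\p\cC(x)$ vanishes faster
 than linearly at an active point.  This controls one component of $\bp$, and the
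 other two are then recovered from the equation.
\par
 We begin by eliminating the pressure.  Let
\begin{equation*}
  \cM_\kappa=\Delta-\frac{\kappa}{1+\kappa}\nabla\Div\qquad\text{and}\qquad
  \cM=\Delta-\nabla\Div .
\end{equation*}
 Since $\cM_\kappa(\Delta+\kappa\nabla\Div)=\Delta^2$, we obtain from
 \eqref{eq:Notation} that
\begin{equation}\label{eq:BiharmonicKappa}
  \int_\O\Delta\bp_\kappa\cdot\Delta\bv\,dx
  =\int_\O(\bmu_\kappa-\bF)\cdot\cM_\kappa\bv\,dx
\end{equation}
 for all $\bv\in[H^2(\O)]^3$ with compact support, and in the limit
\begin{equation}\label{eq:Biharmonic}
  \Delta^2\bp=\cM(\bmu-\bF)\qquad\text{in $\O$}.
\end{equation}
 In particular $\bp\in W^{2,s}_\loc(\O\setminus\fA)$ by the Calder\'on-Zygmund
 estimate.  It remains to treat a neighborhood of a point $x_*\in\fA\cap\O_0$.
\subsection{The Slack Function}\label{subsec:Slack}
 Let $g$ be the signed distance to $\p Z$, positive inside $Z$.  It is of class
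 $C^2$ on a closed ball about $\bz(x_*)$.  There is a neighborhood $U$ of $x_*$
 that is mapped into this ball by $\bz$, and by $\bz_\kappa$ for large $\kappa$.
 On $U$ we define
\begin{equation*}
  w=\psi\,g(\bz)\geq0\qquad\text{and}\qquad\bN=-\nabla g(\bz),
\end{equation*}
 and we define $w_\kappa$ and $\bN_\kappa$ in the same way from $\bz_\kappa$.
 Limits in $\kappa$ are taken along the sequence in the proof of
 Theorem~\ref{thm:KKT}.
\par
 According to \eqref{eq:Normal}, we have $\bmu_\kappa=|\bmu_\kappa|\bN_\kappa$,
 and $\bmu_\kappa=0$ a.e. on $\{w_\kappa>0\}$.  Hence
\begin{equation*}
  \bmu=\bN\lambda\quad\text{on $U$},\qquad
  \text{where $\lambda=|\bmu|$ is supported on $\{w=0\}$}.
\end{equation*}
 The chain rule gives
\begin{equation}\label{eq:Chain}
  |\p_i\p_jw_\kappa+\bN_\kappa\cdot\p_i\p_j\bp_\kappa|
  \leq C(1+|\nabla\bp_\kappa|^2),
\end{equation}
 and the right-hand side is bounded in $L_6$.  Thus $w_\kappa\to w$ weakly in
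 $H^2$, strongly in $H^1$ and uniformly, and by \eqref{eq:Uniform},
\begin{equation}\label{eq:wMorrey}
  \|D^2w_\kappa\|_{L_2(B_r)}+\|D^2w\|_{L_2(B_r)}\leq Cr^{\frac12}.
\end{equation}
\par
 Let $x_0\in\fA$ be close to $x_*$.  We choose orthonormal coordinates in which
 $x_0=0$ and $\bN(x_0)=\be_3$, and we write $x'=(x_1,x_2)$,
 $\nabla'=(\p_1,\p_2)$ and $\Delta'=\p_1^2+\p_2^2$.  Balls are centered at the
 origin unless indicated otherwise.  Let
\begin{equation*}
  \sigma=\min\Big(\frac12,1-\frac3s\Big),\qquad w_r(x)=r^{-1}w(rx),\qquad
  \lambda_r(S)=r^{-2}\lambda(rS).
\end{equation*}
 The estimates below hold for $0<r\leq r_0$, with $r_0$ and $C$ independent of
 $x_0$.
\begin{lemma}\label{lem:Relations}
 We have $\|w_r\|_{H^2(B_1)}\leq C$.  For $\phi\in C^2_c(B_1)$, we have
\begin{align}
  \Big|\int\Delta w_r\,\Delta\phi\,dx+\int\Delta'\phi\,d\lambda_r\Big|
  &\leq Cr^\sigma\|\phi\|_{C^2},\label{eq:Linear}\\
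  \int\Delta w_r\,\Delta(\phi w_r)\,dx&\leq Cr^\sigma\|\phi\|_{C^2}
  \qquad\text{if $\phi\geq0$}.\label{eq:Quadratic}
\end{align}
\end{lemma}
\begin{proof}
 By \eqref{eq:wMorrey}, $w_r$ is within a distance $C$ of an affine function $l$
 in $H^2(B_1)$, and hence in $L_\infty(B_1)$.  Since $w_r(0)=0$ and $w_r\geq0$, we
 have $|l(0)|\leq C$ and $l\geq-C$ on $B_1$.  So $l$ is bounded, which proves the
 first assertion.
\par
 Let $\zeta\in H^2$ have compact support in $B_r$.  We take $\bv=\zeta\be_3$ in
 \eqref{eq:BiharmonicKappa} and use \eqref{eq:Chain} to obtain
\begin{equation}\label{eq:Master}
  \Big|\int\Delta w_\kappa\,\Delta\zeta\,dx
  +\int\bmu_\kappa\cdot\cM_\kappa(\zeta\be_3)\,dx\Big|
  \leq C\|R_\kappa\|_{L_2(B_r)}\|D^2\zeta\|_{L_2(B_r)},
\end{equation}
 where
 $R_\kappa=|\bN_\kappa-\be_3||\Delta\bp_\kappa|+1+|\nabla\bp_\kappa|^2+|\bF|$.
 Because $\bN_\kappa\to\bN$ uniformly and $|\bN-\be_3|\leq Cr^{1/2}$ on $B_r$, it
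 follows from \eqref{eq:Uniform} and H\"older's inequality that
\begin{equation*}
  \limsup_{\kappa\to\infty}\|R_\kappa\|_{L_2(B_r)}\leq Cr^{\frac12+\sigma}.
\end{equation*}
\par
 First let $\zeta=\phi(\cdot/r)$.  As $\kappa\to\infty$, the second integral in
 \eqref{eq:Master} tends to $\int\bN\cdot\cM(\zeta\be_3)\,d\lambda$.  By
 \eqref{eq:KKT3}, replacing $\bN$ with $\be_3$ changes this by at most
 $Cr^{1/2}\|\phi\|_{C^2}$.  Since $\be_3\cdot\cM(\zeta\be_3)=\Delta'\zeta$, we
 arrive at \eqref{eq:Linear}.
\par
 Now let $\zeta=\phi(\cdot/r)w_\kappa$.  The derivatives of a Sobolev function
 vanish a.e. on its zero set, so $D^2\zeta=0$ a.e. on $\{w_\kappa=0\}$.  As
 $\bmu_\kappa$ is a function that vanishes a.e. elsewhere, the second integral in
 \eqref{eq:Master} is zero.  By \eqref{eq:wMorrey} and the first assertion,
 $\limsup\|D^2\zeta\|_{L_2(B_r)}\leq Cr^{1/2}\|\phi\|_{C^2}$.  If $\phi\geq0$, the
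 first integral is weakly lower semicontinuous on $H^2$ as a function of
 $w_\kappa$.  Letting $\kappa\to\infty$ and rescaling, we obtain
 \eqref{eq:Quadratic}.
\end{proof}
\subsection{Decay of the Slack Function}\label{subsec:Decay}
 We will use \eqref{eq:Quadratic} with the weight $|x|^{-1}$.  Mayboroda and
 Maz'ya \cite{MM:2009} showed that the resulting quadratic form is nonnegative in
 three dimensions.  It degenerates on the space
\begin{equation*}
  \cN=\mathrm{span}\{|x|,x_1,x_2,x_3\},
\end{equation*}
 so that by itself it does not give more than linear decay.  The next lemma
 removes this degeneracy.  The linear functions are excluded by the sign of $w$.
 The function $|x|$ is excluded by \eqref{eq:Linear} and the sign of $\lambda$.
 Let $A=\{e^{-1}<|x|<1\}$.
\begin{lemma}\label{lem:Coercive}
 There is an absolute constant $C_0$ such that
\begin{equation*}
  \|w_r\|_{H^2(A)}\leq C_0\inf_{n\in\cN}\|w_r-n\|_{H^2(A)}+Cr^\sigma .
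\end{equation*}
\end{lemma}
\begin{proof}
 Let the infimum $\varrho$ be attained at $n=a|x|-\bm b\cdot x$.  In this proof
 $c$ denotes absolute constants.  We have $|w_r-n|\leq c\varrho|x|$ on $A$, and so
 $w_r\geq0$ implies
\begin{equation*}
  |\bm b|\leq a+c\varrho .
\end{equation*}
 It therefore suffices to prove $a\leq c\varrho+Cr^\sigma$, and we may assume that
 $a>M\varrho$ for a large absolute constant $M$.
\par
 If $x\in A$ and $w_r(x)=0$, then $\bm b\cdot x\geq(a-c\varrho)|x|$, and the
 cosine of the angle between $x$ and $\bm b$ is at least $(M-c)/(M+c)$.  Hence
 there is a unit vector $\omega_0$ such that all zeros of $w_r$ in $A$ lie in
\begin{equation*}
  T=\{x:\,x_\parallel>0,\ |x_\perp|<0.05\},\qquad\text{where}\quad
  x_\parallel=x\cdot\omega_0,\quad x_\perp=x-x_\parallel\omega_0 .
\end{equation*}
\par
 We construct a test function with $\Delta'\phi\leq0$ in $T$.  Let
\begin{equation*}
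  \varphi(x)=|x_\perp|^2+\tfrac12\big[0.04-(x_\parallel-0.7)^2\big].
\end{equation*}
 For every direction $\omega_0$ we have $\Delta'\varphi=4-3|\omega_0'|^2\geq1$, so
 the $C^2$ function $(\varphi^+)^3$ satisfies
 $\Delta'(\varphi^+)^3\geq3(\varphi^+)^2$.  Within $T$, the function $\varphi$ is
 positive only where $0.45<|x|<0.95$, and $\varphi>0.01$ where
 $0.65\leq|x|\leq0.75$.
\par
 Fix $\eta\in C_c^\infty(A)$ with $\eta=1$ for $0.45\leq|x|\leq0.95$, and fix a
 smooth function $\chi$ with $\chi=1$ for $|x|\leq0.65$ and $\chi=0$ for
 $|x|\geq0.75$.  For a sufficiently large absolute constant $L$, the function
\begin{equation*}
  \phi=\chi-L\eta\,(\varphi^+)^3\in C^2_c(B_1)
\end{equation*}
 satisfies $\Delta'\phi\leq0$ in $T$.  Moreover $\phi(0)=1$,
 $\|\phi\|_{C^2}\leq c$, and $D^2\phi$ is supported in $A$.  Consequently
 $\int\Delta'\phi\,d\lambda_r\leq0$, and \eqref{eq:Linear} gives
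\begin{equation*}
  -Cr^\sigma\leq\int_A\Delta w_r\,\Delta\phi\,dx
  \leq\int_{B_1}\frac{2a}{|x|}\Delta\phi\,dx+c\varrho=-8\pi a+c\varrho.\qedhere
\end{equation*}
\end{proof}
\begin{lemma}\label{lem:Decay}
 There is a $\gamma\in(0,\sigma)$, depending only on $s$, such that
 $0\leq w\leq Cr^{1+\gamma}$ in $B_r$.
\end{lemma}
\begin{proof}
 As in \cite{MM:2009}, we write $x=e^{-t}\omega$ with $\omega\in S^2$, and
 $w=|x|\,v(t,\omega)$.  Let $\Delta_\omega$ be the Laplace-Beltrami operator of
 the sphere.  Since $\Delta=e^{2t}(\p_t^2-\p_t+\Delta_\omega)$, we have, for
 smooth compactly supported $\chi=\chi(t)$,
\begin{equation}\label{eq:Weighted}
  \int\Delta w\,\Delta\big(\chi^2|x|^{-1}w\big)dx=\cB(v,\chi^2v),
\end{equation}
 where
\begin{equation*}
  \cB(v,\tilde v)=\int_\R\int_{S^2}(v_{tt}-3v_t+2v+\Delta_\omega v)
  (\tilde v_{tt}-\tilde v_t+\Delta_\omega\tilde v)\,d\omega\,dt .
\end{equation*}
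 For compactly supported $\tilde v\in H^2(\R\times S^2)$, integration by parts
 gives $\cB(\tilde v,\tilde v)=\int_\R\cQ[\tilde v]\,dt$, with
\begin{equation*}
  \cQ[v]=\int_{S^2}\big[v_{tt}^2+v_t^2+2|\nabla_\omega v_t|^2
  +(\Delta_\omega v)^2-2|\nabla_\omega v|^2\big]d\omega .
\end{equation*}
 On spherical harmonics of degree $l$, the last two terms act as multiplication
 by $l(l+1)[l(l+1)-2]$.  Hence $\cQ\geq0$ for each $t$, and $\cQ$ controls all
 derivatives up to order two of the part of $v$ with $l\geq2$.  For the part with
 $l\leq1$ it controls $v_t$ and $v_{tt}$.  The Poincar\'e inequality in $t$
 therefore shows that, for $r=e^{-k}$, the square of the infimum in
 Lemma~\ref{lem:Coercive} is at most an absolute constant times
 $\int_k^{k+1}\cQ[v]\,dt$.  With $a_k=\|w_{e^{-k}}\|_{H^2(A)}^2$, we conclude that
\begin{equation}\label{eq:ak}
  a_k\leq c\int_k^{k+1}\cQ[v]\,dt+Ce^{-2\sigma k}
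\end{equation}
 for all large integers $k$, where $c$ again denotes absolute constants.
\par
 Let $m>k+1$, and let $\chi$ be supported in $[k,m+1]$ and equal to $1$ on
 $[k+1,m]$, with $\|\chi\|_{C^2}\leq c$.  A partition of unity in $t$ gives a
 finite sum
\begin{equation*}
  \chi^2|x|^{-1}=\sum_{j\geq k}r_j^{-1}\phi_j(x/r_j),\qquad r_j=e^{1-j},
\end{equation*}
 with $0\leq\phi_j\in C_c^2(B_1)$ and $\|\phi_j\|_{C^2}\leq c$.  By
 \eqref{eq:Weighted} and \eqref{eq:Quadratic},
\begin{equation*}
  \cB(v,\chi^2v)=\sum_{j\geq k}\int\Delta w_{r_j}\,\Delta(\phi_jw_{r_j})\,dx
  \leq Ce^{-\sigma k}.
\end{equation*}
 The integrands of $\cB(v,\chi^2v)$ and $\cB(\chi v,\chi v)$ differ only for
 $t\in[k,k+1]\cup[m,m+1]$.  Thus
\begin{equation*}
  \int_{k+1}^m\cQ[v]\,dt\leq\cB(\chi v,\chi v)\leq c(a_k+a_m)+Ce^{-\sigma k},
\end{equation*}
 and \eqref{eq:ak} yields
\begin{equation}\label{eq:Hole}
  \sum_{j=k+1}^{m-1}a_j\leq c(a_k+a_m)+Ce^{-\sigma k}.
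\end{equation}
\par
 The numbers $a_m$ are bounded by Lemma~\ref{lem:Relations}.  It follows from
 \eqref{eq:Hole} that $T_k=\sum_{j\geq k}a_j\leq C$, and so $a_m\to0$.  Letting
 $m\to\infty$ and using $a_k=T_k-T_{k+1}$ (Widman's hole filling), we find
\begin{equation*}
  T_{k+1}\leq\frac{c}{c+1}\,T_k+Ce^{-\sigma k}.
\end{equation*}
 Hence $a_k\leq Ce^{-2\gamma k}$ if $0<2\gamma<\min(\sigma,\log(1+1/c))$.  The
 lemma now follows from the embedding $H^2(A)\subset L_\infty(A)$.
\end{proof}
\subsection{The Remaining Components}\label{subsec:Tangential}
 Let $\Lambda(x,r)$ be the distance in $L_\infty(B_r(x))$ from $\bp$ to the affine
 vector fields.
\begin{lemma}\label{lem:Active}
 With $\alpha=\gamma/(30+2\gamma)$, we have $\Lambda(x_0,r)\leq Cr^{1+\alpha}$.
\end{lemma}
\begin{proof}
 Since $\bz\in C^{0,3/4}$ and $\nabla g(\bz(0))=-\be_3$, Taylor's formula for $g$
 gives
\begin{equation*}
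  p_3=\Psi_3+\psi\,z_3(0)-w+O(|x|^{3/2}).
\end{equation*}
 By \eqref{eq:DataRegularity} and Lemma~\ref{lem:Decay}, $p_3$ differs from an
 affine function by at most $C\rho^{1+\gamma}$ on $B_\rho$.
\par
 Fix a small $\rho$.  By \eqref{eq:KKT3} there is an affine field $\bm l$ such
 that $\bv(x)=\rho^{-1}(\bp-\bm l)(\rho x)$ satisfies
 $\|\bv\|_{H^2(B_1)}\leq C$.  After rescaling, \eqref{eq:Biharmonic} reads
\begin{equation}\label{eq:Rescaled}
  \Delta^2\bv=\cM(\lambda_\rho\be_3+\bG)
  =(-\p_3\nabla'\lambda_\rho,\ \Delta'\lambda_\rho)+\cM\bG\qquad\text{in $B_1$},
\end{equation}
 where $\bG$ is obtained from the measure $(\bN-\be_3)\lambda-\bF\,dx$ by the same
 scaling as $\lambda_\rho$.  We have
\begin{equation*}
  \lambda_\rho(B_1)\leq C,\qquad|\bG|(B_1)\leq C\rho^\gamma,\qquad
  \inf_{l\ \rm affine}\|v_3-l\|_{L_\infty(B_1)}\leq C\rho^\gamma .
\end{equation*}
\par
 Let $h=\rho^{\gamma/5}$, and denote by a tilde the convolution with a standard
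 mollifier of radius $h$.  In $B_{7/8}$ we then have
 $|\cM\tilde\bG|\leq C\rho^\gamma h^{-5}\leq C$ and
 $|\Delta^2\tilde v_3|\leq C\rho^\gamma h^{-4}\leq C$.  The third component of
 \eqref{eq:Rescaled} implies
\begin{equation*}
  |\Delta'\tilde\lambda_\rho|\leq C\qquad\text{in $B_{7/8}$}.
\end{equation*}
 We apply the interior gradient estimate for the planar Poisson equation on each
 horizontal disc:
\begin{equation*}
  \sup_{|x'|<1/4}|\nabla'\tilde\lambda_\rho(x',x_3)|
  \leq C+C\int_{|x'|<1/2}\tilde\lambda_\rho(x',x_3)\,dx'
  \qquad\text{for $|x_3|<1/4$}.
\end{equation*}
 The integral of the right-hand side with respect to $x_3$ is bounded.  Thus the
 field $\bm T$ that equals $\nabla'\tilde\lambda_\rho$ in $B_{1/4}$ and vanishes
 elsewhere satisfies
\begin{equation}\label{eq:Growth}
  \int_{B_t(x)}|\bm T|\,dy\leq Ct^2\qquad\text{for all $x\in\R^3$ and $t>0$}.
\end{equation}
\par
 Let $\Gamma=-|x|/(8\pi)$ be the fundamental solution of $\Delta^2$.  The kernel
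 $\nabla\p_3\Gamma$ is homogeneous of degree $-1$, so that
\begin{equation*}
  |\nabla\p_3\Gamma(x-y)-\nabla\p_3\Gamma(\hat x-y)|\leq C|x-\hat x|^{\frac12}
  \big(|x-y|^{-\frac32}+|\hat x-y|^{-\frac32}\big).
\end{equation*}
 By \eqref{eq:Growth} and a dyadic decomposition, $\p_3\Gamma*\bm T$ is bounded in
 $C^{1,1/2}(B_{1/4})$.  In view of \eqref{eq:Rescaled}, the field
 $\tilde\bv+(\p_3\Gamma*\bm T,0)$ and its bilaplacian are bounded in $B_{1/4}$.
 Interior estimates for $\Delta^2$ now give
 $\|\tilde\bv\|_{C^{1,1/2}(B_{1/8})}\leq C$.
\par
 Since $H^2(B_1)\subset C^{0,1/2}(B_1)$, we also have
 $|\bv-\tilde\bv|\leq Ch^{1/2}$.  Put $\tau=h^{1/3}$, which is less than $1/8$ for
 small $\rho$.  On $B_\tau$ the field $\bv$ is within
 $C(\tau^{3/2}+h^{1/2})\leq C\tau^{3/2}$ of an affine field.  For
 $r=\tau\rho=\rho^{1+\gamma/15}$ this means
\begin{equation*}
  \Lambda(x_0,r)\leq C\rho\tau^{\frac32}=Cr^{1+\alpha},
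\end{equation*}
 and every small $r$ is of this form.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:Holder}]
 Let $x$ be close to $x_*$, let $\rho=\dist(x,\fA)$, and let $x_0\in\fA$ be a
 nearest point, which is also close to $x_*$.  For small $r\geq\rho/2$,
 Lemma~\ref{lem:Active} gives
 $\Lambda(x,r)\leq\Lambda(x_0,3r)\leq Cr^{1+\alpha}$.
\par
 In $B_\rho(x)$ we have $\bmu=0$.  By \eqref{eq:Biharmonic} and the
 Calder\'on-Zygmund estimate, $\bp$ is the sum of a biharmonic field on this ball
 and a field whose second derivatives are bounded in $L_s$ by $C$.  For
 $r<\rho/2$ it follows that
\begin{equation*}
  \Lambda(x,r)\leq C(r/\rho)^2\big[\Lambda(x,\rho)+\rho^{2-\frac3s}\big]
  +Cr^{2-\frac3s}\leq Cr^{1+\alpha}.
\end{equation*}
 Campanato's characterization of H\"older spaces then shows that
 $\bp\in C^{1,\alpha}$ near $x_*$.
\end{proof}
\par
 For the control problem we have $\bF=\bPhi+\Curl\bff$ with
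 $\bPhi\in[L_6(\O)]^3$, together with $-\Delta\bar\by=\Curl\bp$ and
 $\bar\bu=\Curl\bp-\bff$.  Theorems~\ref{thm:KKT} and \ref{thm:Holder} therefore
 have the following consequence.
\begin{corollary}\label{cor:Control}
 The solution of \eqref{eq:JDef}--\eqref{eq:Slater} with $\bff\in[H^1(\O)]^3$
 satisfies $\bar\by\in[H^3_\loc(\O)]^3$ and $\bar\bu\in[H^1_\loc(\O)]^3$.  If in
 addition $\bff\in[W^{1,s}(\O)]^3$ for some $s>3$, then
 $\bar\by\in[C^{2,\alpha}_\loc(\O_0)]^3$ and
 $\bar\bu\in[C^{0,\alpha}_\loc(\O_0)]^3$ for some $\alpha>0$.
\end{corollary}
%
\section{The No-Slip Boundary Condition}\label{sec:NoSlip}
 For a fluid with a bound on its speed, the regularity extends to the boundary.
\begin{theorem}\label{thm:Global}
 Let $\O\subset\R^3$ be a bounded $C^\infty$ domain, $\bV=[H^1_0(\O)]^3$ and
 $\cC(x)=\{\bzeta:\,|\bzeta|\leq\psi(x)\}$, where $\psi\in W^{2,\infty}(\O)$ is
 positive on $\bar\O$.  If $\bF\in[L_2(\O)]^3$, then the solution of
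 \eqref{eq:StokesVI} belongs to $[H^2(\O)]^3$.  If $\bF\in[L_s(\O)]^3$ with
 $3<s<\infty$, then $\bp\in[C^{1,\alpha}(\bar\O)]^3$ and $P\in L_\infty(\O)$, with
 $\alpha$ as in Theorem~\ref{thm:Holder}.
\end{theorem}
\begin{proof}
 We first show that $\bp$ is continuous on $\bar\O$.  Let $\bX$ be a smooth
 vector field on $\bar\O$ that is tangent to $\p\O$, and let $X_t$ be its flow.
 The Piola transforms
\begin{equation*}
  \mathcal T_t\bq=(\det DX_t)(DX_t)^{-1}(\bq\circ X_t)
\end{equation*}
 form a group of operators on $\bV$ that preserves the divergence free fields.
\par
 Let $t>0$ be small and $\bz_\pm=\bz\circ X_{\pm t}$, so that $|\bz_\pm|\leq1$.
 Since $\psi\in W^{2,\infty}(\O)$, there is a bounded matrix field $B$ such that
 $\mathcal T_{\pm t}\bp=\psi\,[I\pm tB+O(t^2)]\bz_\pm$.  By the parallelogram law,
\begin{equation*}
  \frac{|\mathcal T_t\bp+\mathcal T_{-t}\bp|}{2\psi}
  \leq1-\frac18|\bz_+-\bz_-|^2+Ct|\bz_+-\bz_-|+Ct^2\leq1+C_3t^2 .
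\end{equation*}
 Hence $(\mathcal T_t\bp+\mathcal T_{-t}\bp)/(2+2C_3t^2)$ belongs to $\bK$.  Let
 $\bd_\pm=\mathcal T_{\pm t}\bp-\bp$, and note that
 $\bd_++\bd_-=(I-\mathcal T_{-t})\bd_+$.  From \eqref{eq:StokesVI} we obtain
\begin{equation*}
  -b(\bp,\bd_++\bd_-)\leq\|\bF\|_{L_2(\O)}\|\bd_++\bd_-\|_{L_2(\O)}+Ct^2
  \leq Ct\|\bd_+\|_{H^1(\O)}+Ct^2 .
\end{equation*}
 A change of variables shows that $m(t)=b(\mathcal T_t\bp,\mathcal T_t\bp)$ is a
 smooth function of $t$.  Therefore
\begin{align*}
  b(\bd_+,\bd_+)+b(\bd_-,\bd_-)&=m(t)+m(-t)-2m(0)-2b(\bp,\bd_++\bd_-)\\
  &\leq Ct\|\bd_+\|_{H^1(\O)}+Ct^2 .
\end{align*}
 It follows that $\|\bd_+\|_{H^1(\O)}\leq Ct$, and so
 $(\bX\cdot\nabla)\bp\in[H^1_0(\O)]^3$.
\par
 After localizing, flattening the boundary and extending by zero, each component
 $u$ of $\bp$ satisfies
 $\int_{\R^3}(1+|\xi|^2)(1+|\xi'|^2)|\hat u(\xi)|^2d\xi<\infty$.  The reciprocal
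 of this weight is integrable on $\R^3$.  Thus $\hat u\in L_1(\R^3)$ and
 $\bp\in[C(\bar\O)]^3$.
\par
 Since $\bp=0$ on $\p\O$, we have $|\bp|<\psi$ near $\p\O$.  There $\bmu=0$,
 because $\bp_\kappa\to\bp$ locally uniformly by Lemma~\ref{lem:Uniform}.  So
 $(\bp,P)$ solves the Stokes system near $\p\O$.  The local boundary regularity
 theory for that system \cite[Section~IV.5]{Galdi:2011} gives
 $(\bp,P)\in W^{2,t}\times W^{1,t}$ near $\p\O$ whenever $\bF\in L_t$ with
 $2\leq t<\infty$.  The interior is covered by Theorems~\ref{thm:KKT} and
 \ref{thm:Holder}.
\end{proof}
\begin{corollary}\label{cor:NS}
 Let $\O$ and $\bK$ be as in Theorem~\ref{thm:Global}, $\nu>0$, and
 $\bff\in[L_s(\O)]^3$ with $s>3$.  Every solution $\bp\in\bK$ of the stationary
 Navier-Stokes inequality
\begin{equation*}
  \nu\int_\O\nabla\bp:\nabla(\bq-\bp)\,dx
  +\int_\O\big[(\bp\cdot\nabla)\bp-\bff\big]\cdot(\bq-\bp)\,dx\geq0
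  \qquad\forall\,\bq\in\bK
\end{equation*}
 belongs to $[H^2(\O)\cap C^{1,\alpha}(\bar\O)]^3$ for some $\alpha>0$ depending
 only on $s$.
\end{corollary}
\begin{proof}
 Since $\bp$ is bounded, $\bF=\nu^{-1}[\bff-(\bp\cdot\nabla)\bp]$ belongs to
 $L_2$.  Theorem~\ref{thm:Global} gives $\bp\in H^2$.  Then
 $\bF\in L_{\min(s,6)}$, and we apply the theorem again.
\end{proof}
%
\section{An Example}\label{sec:Example}
 The construction starts from the classical singular solution of the Signorini
 problem.  Write $x_1+ix_3=\rho e^{i\vartheta}$ with $|\vartheta|\leq\pi$, and let
\begin{equation*}
  \Sigma=\{x_3=0,\ x_1\leq0\},\qquad H=\rho^{\frac32}\cos(3\vartheta/2),\qquad
  \bU=\nabla(x_3H)-2H\be_3 .
\end{equation*}
 Let $dS$ be the surface measure on $\Sigma$.  Then
 $\Delta H=-3|x_1|^{1/2}dS$ and $\Delta(x_3H)=2\p_3H$, so that
\begin{equation}\label{eq:Model}
  \Div\bU=0\qquad\text{and}\qquad
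  -\Delta\bU+\nabla(2\p_3H)+6|x_1|^{\frac12}\be_3\,dS=0 .
\end{equation}
 A direct calculation gives
\begin{equation*}
  \bU=\rho^{\frac32}\cos^2(\vartheta/2)\,
  \big(3\sin(\vartheta/2),\,0,\,-\cos(\vartheta/2)\big).
\end{equation*}
 Thus $U_3\leq0$, $\bU=0$ on $\Sigma$, $\bU\in C^{1,1/2}_\loc$, and
 $|D^j\bU|\leq C\rho^{3/2-j}$ for $j\leq2$.  Moreover $\bU=\Curl(\Theta\be_2)$ for
 a stream function $\Theta(x_1,x_3)$ in $C^{2,1/2}_\loc$ that is homogeneous of
 degree $5/2$ and vanishes on $\Sigma$.
\par
 Let $\O=B_1$, and let $0\leq\eta\in C_c^\infty(B_{1/2})$ equal $1$ near the
 origin.  Choose a divergence free field $\bv\in[C_c^\infty(\O)]^3$ with
 $\bv=\be_3$ on $B_{1/2}$.  For small $\epsilon>0$ we define
\begin{equation*}
  \bW=\Curl(\eta\Theta\be_2),\qquad\bp=\bv+\epsilon\bW,\qquad
  P=2\epsilon\eta\,\p_3H,\qquad\bmu=6\epsilon\eta|x_1|^{\frac12}\be_3\,dS .
\end{equation*}
 Since $\bW-\eta\bU=\Theta\nabla\eta\times\be_2$ belongs to $W^{2,\infty}$, it
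 follows from \eqref{eq:Model} that $\bF=-\Delta\bp+\nabla P+\bmu$ is bounded.
 The obstacle is given by
\begin{align*}
  \psi^2&=|\bp|^2-2\epsilon\eta U_3+x_3^2+|\bv-\be_3|^2\\
  &=|\bv|^2+|\bv-\be_3|^2+x_3^2+2\epsilon(W_3-\eta U_3)+\epsilon^2|\bW|^2 .
\end{align*}
 The first line shows that $|\bp|\leq\psi$.  The second shows that $\psi$ is
 positive on $\bar\O$ and belongs to $W^{2,\infty}(\O)$, because $|\bW||D^2\bW|$
 is bounded.  On the support of $\bmu$ we have $\bp=\be_3$ and $\psi=1$.  Hence
\begin{equation*}
  b(\bp,\bq-\bp)-\int_\O\bF\cdot(\bq-\bp)\,dx
  =6\epsilon\int_\Sigma\eta|x_1|^{\frac12}(1-q_3)\,dS\geq0
  \qquad\forall\,\bq\in\bK,
\end{equation*}
 and $\bp$ solves the problem in Theorem~\ref{thm:Global}.
\par
 This solution does not belong to $C^{1,\alpha}$ for any $\alpha>1/2$.  Its active
 set is a compact subset of $\O\cap\{x_3=0\}$, which has measure zero and a
 connected complement in $\O$.  So $P$ is determined up to a constant and $\bmu$
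 is unique.  The pressure jumps across $\Sigma$, and $\bmu$ is a surface measure.
 Thus boundedness of the pressure in Theorem~\ref{thm:KKT} cannot be improved to
 continuity, and the exponent $d-1$ in \eqref{eq:KKT3} is attained for $d=3$.
%
\section{Concluding Remarks}\label{sec:Conclusions}
 Passing to the variational inequality for the derivative of the optimal state,
 as proposed in \cite{BSW:2020}, yields higher regularity in three dimensions when
 that derivative is the curl.  In the absence of a scalar obstacle problem, two
 scalar quantities take its place: the pressure and the slack function.
\par
 We have not determined the optimal exponent in Theorem~\ref{thm:Holder}.  The
 proof gives a small $\alpha$, while the example only excludes $\alpha>1/2$.  We
 also leave open the continuity of $\nabla\bp$ for $d\geq4$, at points where
 $\bz(x)$ lies on an edge of $Z$, and at the boundary when $\bV=\bV_T$.
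\par
 Finally, our theorems do not cover constraints on the gradient of a scalar state
 in three dimensions.  For curl free fields the operator $\Delta'$ in
 \eqref{eq:Linear} is replaced by $\p_3^2$.  The construction in
 Lemma~\ref{lem:Coercive} then breaks down for $\omega_0=\pm\be_3$, that is, when
 the active set is a thin needle in the direction of the multiplier.
%
\end{document}
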